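# Liquidity cycles can halve the cost of liquidity in the investment/consumption problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent with power utility of consumption, of exponent $p\in(0,1)$, who trades a Black–Scholes stock with positive drift at the arrival times of a Cox process. The intensity is driven by a stationary finite Markov chain, independent of the price. We ask which chain is best for her among all those with mean intensity $\lambda$. The cost of liquidity is measured against continuous trading without borrowing or short sales. As $\lambda\to\infty$, the smallest cost, divided by the cost in the Poisson market, converges to $1$, $1/3$ or $1/2$, according as the Merton proportion is below, equal to, or above one. In the last two cases, every asymptotically optimal market degenerates into short, equally spaced trading sessions. Moreover, reversible chains and chains with $o(\log\lambda)$ regimes bring no gain at leading order, and the optimal constant can be reached with $d$ regimes if and only if $d/\log\lambda\to\infty$.

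**Key words:** Optimal consumption, cost of liquidity, Cox process, regime-switching, Ross's conjecture, phase-type distributions.

**MSC Classification (2020):** 91G10, 93E20, 60G55, 60J27.

## 1 Introduction

A common way of introducing illiquidity in Merton's problem [13] is to allow trades only at random times. For Poisson times of intensity $\lambda$ and a Merton proportion in $(0,1)$, Rogers and Zane [15] found that the investor's loss is of order $1/\lambda$. Expansions for utility of terminal wealth are given in [12] and, together with transaction costs, in [7]. Discretely observed prices are studied in [14], and deterministic time-dependent intensities in [10]. Ludkovski and Min [11] consider rare trading freezes, and observe that a logarithmic term appears in the loss when the Merton proportion is at least one.

Gassiat, Gozzi and Pham [9] let the intensity depend on a Markov chain of market regimes. They characterize the value function and, for power utility, the optimal strategy. A price-dependent intensity is treated in [8]. In the tables of [9], regime switching raises the cost of liquidity, but the regimes compared there differ in volatility and have equal intensities. The effect of the random intensity itself is not isolated.

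In this paper we ask whether, *for a given mean number of trading opportunities, an investor can prefer a fluctuating intensity to a constant one, and by how much.* There are good reasons to expect a negative answer. A stationary Cox process is more dispersed than the Poisson process of the same rate, and the wait for its next point is stochastically longer. For the mean delay in a single-server queue, the superiority of Poisson arrivals was conjectured by Ross [17] and proved by Rolski [16]. In portfolio choice, the numerical study [3] identifies uncertainty about the waiting time as a main source of the cost, by comparison with deterministic trading dates, which do not form a Cox process. Periodic market closures are studied in [6], with transaction costs and a given schedule. To our knowledge, the optimization over the law of the intensity has not been considered.

We work with power utility, $0<p<1$, and a Black–Scholes price independent of the regime. Let $\pi_M>0$ be the Merton proportion, $P(\mathcal M)$ the cost of liquidity in a stationary regime model $\mathcal M$, and $P_0(\lambda)$ the cost in the Poisson market. Our main result (Theorems 4.1 and 5.1) is

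$$
\lim_{\lambda\to\infty}\ \inf_{\mathcal M\text{ of mean intensity }\lambda}\ \frac{P(\mathcal M)}{P_0(\lambda)}
=\begin{cases}1,&\pi_M<1,\\ 1/3,&\pi_M=1,\\ 1/2,&\pi_M>1.\end{cases}
\tag{1.1}
$$

The infimum is over all numbers of regimes, all irreducible generators and all positive intensities. For $\pi_M\ge1$, we also show that optimality forces periodic trading sessions in the limit (Theorem 5.2). Any gain at leading order requires an irreversible chain with at least of the order of $\log\lambda$ regimes (Theorem 5.3). In particular, this gain cannot be seen in a two-regime model.

The mechanism is the following. When $\pi_M\ge1$, cash is held only to finance consumption. The buffer must cover a wait $T$ which is exceeded with a small probability $e^{-L}$, where $L$ is of order $\log\lambda$. In the Poisson market $T=L/\lambda$. The buffer is refilled about $L$ times during such a period, so it is nearly always full. Now pack the opportunities into sessions, one every $T$ units of time, each containing $L$ opportunities on average. A session is missed with probability $e^{-L}$, so the same buffer suffices. But it is now run down between sessions, as in Baumol's inventory model [4] (see [2] for cash management with random withdrawal opportunities). The constants $1/2$ and $1/3$ are the first two moments of the uniform law.

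Since the chain varies arbitrarily with $\lambda$, we do not expand the dynamic programming system of [9]. We estimate the loss of each strategy directly, uniformly over the chain.

Section 2 sets up the model, and Section 3 expresses the cost as an integral of local losses. Sections 4 and 5 treat the cases $\pi_M<1$ and $\pi_M\ge1$. An inequality for lifetimes of Markov chains is proved in the Appendix.

## 2 A market model with random trading intensity

We use the model of [9], with price coefficients that do not depend on the regime. The interest rate is zero, and

$$dS_t=S_t(b\,dt+\sigma\,dW_t),\qquad b>0,\ \sigma>0 .$$

A *liquidity model* $\mathcal M$ consists of an irreducible generator $Q=(q_{ij})$ on $\{1,\dots,d\}$ and intensities $\lambda_1,\dots,\lambda_d>0$. The chain $I$ with generator $Q$ starts from its invariant law $\mu$. The trading times $\tau_1<\tau_2<\cdots$ are the jumps of a Cox process $N$ with intensity $\lambda_{I_t}$, and $\tau_0=0$. We set

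$$\lambda=\sum_i\mu_i\lambda_i,\qquad \Lambda_t=\int_0^t\lambda_{I_s}\,ds .$$

The pair $(I,N)$ is independent of $W$, and the filtration is the augmented one generated by $(W,I,N)$. The Poisson market is the case $d=1$.

*Portfolio dynamics.* The agent has initial wealth $1$. Knowing $I_0$, she splits it into cash $X_0$ and stock $Y_0$. She then chooses a progressive consumption rate $c\ge0$ and predictable trades $\zeta$, so that

$$dX_t=-c_t\,dt-\zeta_t\,dN_t,\qquad dY_t=Y_{t-}\frac{dS_t}{S_t}+\zeta_t\,dN_t .$$

The strategy is *admissible* if $X,Y\ge0$. The wealth $R=X+Y$ and the proportion $Z=Y/R$ then satisfy

$$dR_t=R_tZ_t(b\,dt+\sigma\,dW_t)-c_t\,dt,\qquad R_0=1,\quad R\ge0,\quad Z\in[0,1].\tag{2.1}$$

With $U(c)=c^p/p$ and $0<p<1$, the value is

$$V(\mathcal M)=\sup J(c),\qquad J(c)=\mathbb E\int_0^\infty e^{-\rho t}U(c_t)\,dt,$$

the supremum being over admissible strategies. In the notation of [9], $V(\mathcal M)=\sum_i\mu_i\hat v_i(1)$.

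*Cost of liquidity.* Put

$$\pi_M=\frac{b}{(1-p)\sigma^2},\qquad \pi=\pi_M\wedge1,\qquad k(r)=\max_{z\in[0,1]}\Big[rbz-\frac{r(1-r)}2\sigma^2z^2\Big].$$

As in [9], we assume throughout that $\rho>k(p)$, and we set $m=(\rho-k(p))/(1-p)$. A *frictionless strategy* is any progressive pair $(Z,c)$, with $c\ge0$, satisfying (2.1). The best one is $Z=\pi$, $c=mR$, and its value is $v_M=m^{p-1}/p$ (see Lemma 3.1). Following [14] and [9], the cost of liquidity is the extra initial wealth needed to reach this value:

$$(1+P(\mathcal M))^p\,V(\mathcal M)=v_M .$$

We write $P_0(\lambda)$ for the cost in the Poisson market.

**Definition 2.1.** A *high-intensity sequence* is a sequence of liquidity models whose mean intensities $\lambda$ tend to infinity. No other condition is imposed on $d$, $Q$ or $(\lambda_i)$.

All limits below are taken along such a sequence, whose index is omitted. The models are built on one probability space with the same $W$. The parameters $b,\sigma,p,\rho$ are fixed, and $C$ denotes positive constants depending only on them.

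## 3 Some properties of the cost of liquidity

Consider a frictionless strategy, and let $w_t=e^{-\rho t}R_t^p$. By Itô's formula, as in [9, Lemma 3.1], the processes

$$e^{-bt}R_t+\int_0^te^{-bs}c_s\,ds\qquad\text{and}\qquad e^{-k(r)t}R_t^r,\quad 0<r<1,$$

are nonnegative supermartingales. In particular, $R$ and $c$ vanish after $R$ hits zero. The supermartingale property persists when the filtration is initially enlarged by $\sigma(I,N)$, since $W$ remains a Brownian motion. As $k$ is continuous, for every $a>1$ close enough to $1$ there is $\beta>0$ such that

$$\mathbb E\int_0^tc_s\,ds\le e^{bt},\qquad \mathbb E[w_t\mid I,N]\le e^{-(\rho-k(p))t},\qquad \|w_t\|_{L^a}\le e^{-\beta t}.\tag{3.1}$$

We fix one such $a$, for which the last bound also holds with a slightly larger exponent.

Let $u_t=c_t/(mR_t)$, with the convention $u_t=1$, $Z_t=\pi$ when $R_t=0$. Define

$$h(z)=b(\pi-z)-\frac{(1-p)\sigma^2}{2}(\pi^2-z^2),\qquad \psi(u)=u-1-\frac{u^p-1}{p}.$$

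On $[0,1]$, $h$ is nonnegative and vanishes only at $\pi$. The function $\psi$ is convex and nonnegative on $\mathbb R_+$, and vanishes only at $1$. The *loss* of the strategy is

$$D=\mathbb E\int_0^\infty w_t\,\big[h(Z_t)+m\psi(u_t)\big]\,dt .$$

**Lemma 3.1.** *Every frictionless strategy satisfies $v_M-J(c)=m^{p-1}D$.*

**Proof.** While $R>0$, the drift of $v_Mw_t+\int_0^te^{-\rho s}U(c_s)\,ds$ is

$$m^{p-1}w_t\Big[\frac{k(p)-\rho}{p}-h(Z_t)-mu_t+\frac mp u_t^p\Big]=-m^{p-1}w_t\big[h(Z_t)+m\psi(u_t)\big].$$

Take expectations at the time $t\wedge\inf\{s:R_s\notin(1/n,n)\}$. The stopped values of $R$ have mean at most $e^{bt}$, so those of $w$ are uniformly integrable. Let $n\to\infty$ and then $t\to\infty$, using monotone convergence and (3.1). $\square$

Let $D(\mathcal M)$ be the infimum of $D$ over admissible strategies. The lemma gives $P(\mathcal M)=(1-pD(\mathcal M))^{-1/p}-1$. Hence

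$$P(\mathcal M)\ge D(\mathcal M),\qquad\text{and}\qquad P(\mathcal M)\sim D(\mathcal M)\ \text{ if } D(\mathcal M)\to0.\tag{3.2}$$

We mark with a star the processes of the optimal frictionless strategy. They depend only on $W$, and

$$w_t^*=e^{-mt}\exp\big(p\pi\sigma W_t-\tfrac12(p\pi\sigma)^2t\big).\tag{3.3}$$

"In measure" will mean in $\mathbb P\otimes dt$-measure on $\Omega\times[0,t_0]$, for every $t_0$.

**Lemma 3.2.** *Choose an admissible strategy in each model of a sequence, and assume $D\to0$. Then $R\to R^*$ and $Z\to\pi$ in measure, and $\int_0^\infty\|w_t-w^*_t\|_{L^a}\,dt\to0$. Consequently*

$$\mathbb E\int_0^\infty w_tH_t\,dt=\int_0^\infty e^{-mt}\,\mathbb E[H_t]\,dt+o(1),\tag{3.4}$$

*uniformly over measurable $[0,1]$-valued processes $H$ that depend only on $(I,N)$.*

**Proof.** Averaging the wealth, stock holding and consumption with those of the starred strategy gives a frictionless strategy. Hence $J((c+c^*)/2)\le v_M$. With $\phi(x)=(\frac{1+x}2)^p-\frac{1+x^p}{2}$, Lemma 3.1 gives

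$$\mathbb E\int_0^\infty e^{-\rho t}U(c_t^*)\,\phi(c_t/c_t^*)\,dt\le \tfrac12m^{p-1}D\to0 .$$

The function $\phi$ is continuous, positive except at $1$, and tends to infinity at infinity. So $c\to c^*$ in measure.

Where $c>0$, we have $w\psi(u)=e^{-\rho t}(c/m)^pu^{-p}\psi(u)$. The function $u^{-p}\psi(u)$ vanishes only at $1$, and tends to infinity at $0$ and at $\infty$. Therefore $u\to1$ in measure. It follows that $R=c/(mu)\to R^*$, and then that $h(Z)\to0$, that is, $Z\to\pi$.

The convergence of $w$ follows from (3.1) with an exponent larger than $a$. Finally, (3.4) follows from (3.3) and the independence of $W$ and $(I,N)$. $\square$

The liquidity model will enter through the law of the waiting time. Set

$$G_i(t)=\mathbb P[\tau_1>t\mid I_0=i]=\mathbb E[e^{-\Lambda_t}\mid I_0=i],\qquad F_i=-\log G_i,\qquad \bar G=\sum_i\mu_iG_i .$$

Jensen's inequality yields

$$\bar G(t)\ge e^{-\lambda t},\qquad \sum_i\mu_iF_i(t)\le\lambda t.\tag{3.5}$$

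Let $A_t=t-\tau_{N_t}$ be the time since the last trading date. By stationarity, $A_t$ has the law of $\tau_1\wedge t$.

All upper bounds will come from one kind of strategy. The *rule with target $z\in(0,1)$* resets $Z$ to $z$ at each $\tau_n$, $n\ge0$, and consumes $c_t=mR_t\mathbf 1_{\{X_t>0\}}$. It is admissible and has $R>0$. Since $u\in\{0,1\}$, it satisfies $h(Z)+m\psi(u)\le C$.

To control the price between trades, let $\gamma=\lambda^{-1/8}$ and

$$B_t=\big\{|\log(S_r/S_s)|\le\gamma\ \text{ for all } r,s\in[(t-\lambda^{-1/2})_+,t]\big\}.$$

By the reflection principle,

$$\mathbb P[B_t^c]\le C\exp(-\lambda^{1/4}/C).\tag{3.6}$$

By Hölder's inequality and (3.1), events of such probability contribute less than any power of $1/\lambda$ to the loss of a rule.

## 4 The case of an interior Merton proportion

In this section $\pi_M<1$, so that $h(z)=\frac12(1-p)\sigma^2(z-\pi)^2$. We set

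$$\Delta=\frac{(1-p)\sigma^4\pi^2(1-\pi)^2}{2m\lambda}.$$

**Proposition 4.1.** *For every high-intensity sequence and every $K>0$,*

$$\frac{D(\mathcal M)}{\Delta}\ge\int_0^K\bar G(s/\lambda)\,ds-o(1).$$

**Proof.** The integral is at most $K$, so it suffices to treat subsequences on which $D(\mathcal M)\le K\Delta$. Choose strategies with $D\le D(\mathcal M)+\Delta^2$. Lemma 3.2 applies to them.

For $t>0$, put $s=t-\min(A_t,K/\lambda)$ and $\Gamma_t=\int_s^tc_r\,dr$. Let

$$\Theta_t=\log\frac{(1-\pi)Y_t}{\pi X_t}\quad\text{if }X_tY_t>0,\qquad \Theta_t=0\quad\text{otherwise}.$$

There is no trade in $(s,t]$. Hence, on $\{X_tY_t>0\}$,

$$\Theta_t=\Theta_s+\log(S_t/S_s)+\log(1+\Gamma_t/X_t).$$

By (3.1), $\mathbb E\int_0^{t_0}\Gamma_t\,dt\le Ke^{bt_0}/\lambda$, so $\sqrt\lambda\,\Gamma\to0$ in measure. Moreover, $X$ and $Y$ converge in measure to positive limits. Setting

$$\chi_t=\sqrt\lambda\,\big(\Theta_s+\log(S_t/S_s)\big)/\sigma,$$

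we obtain $\sqrt\lambda\,\Theta/\sigma-\chi\to0$ in measure.

As $Z_t\to\pi$, we have $\Theta_t\sim(Z_t-\pi)/(\pi(1-\pi))$, and so $h(Z_t)/(m\Delta)\sim\lambda\Theta_t^2/\sigma^2$. Thus, for fixed $M>0$,

$$\frac{h(Z)}{m\Delta}\wedge M-\chi^2\wedge M\to0\quad\text{in measure}.$$

Lemma 3.2 and (3.3) now give

$$\frac D\Delta\ge m\int_0^\infty\mathbb E\big[w^*_{(t-K/\lambda)_+}\,(\chi_t^2\wedge M)\big]\,dt-o(1).$$

Condition on $(I,N)$, which determines $s$, and on $W$ up to time $s$. The weight $w^*_{(t-K/\lambda)_+}$ is then known, and $\chi_t$ is Gaussian with variance $v=(\lambda A_t)\wedge K$. Among Gaussian variables of given variance, the centered one has the stochastically smallest modulus. The conditional mean of $\chi_t^2\wedge M$ is therefore at least $v\,\mathbb E[W_1^2\wedge(M/K)]$.

For $t\ge K/\lambda$, we have $\mathbb E[v]=\int_0^K\bar G(r/\lambda)\,dr$, and $v$ is independent of $w^*$. Hence

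$$\frac D\Delta\ge\mathbb E[W_1^2\wedge(M/K)]\int_0^K\bar G(r/\lambda)\,dr-o(1).$$

Since $M$ is arbitrary, the result follows. $\square$

The next statement is the first-order Poisson asymptotics, which goes back to [15]. We prove it for completeness.

**Proposition 4.2.** *We have $P_0(\lambda)\sim\Delta$.*

**Proof.** The lower bound follows from Proposition 4.1 and (3.2). For the upper bound, use the rule with target $\pi$. By (3.6) and $\mathbb P[A_t>\lambda^{-1/2}]\le e^{-\sqrt\lambda}$, we may restrict the loss to $B_t\cap\{A_t\le\lambda^{-1/2}\}$, with an error $o(\Delta)$.

On this event, let $s=t-A_t$. The amount consumed on $[s,t]$ is at most $me^\gamma A_tR_s$, which is less than $X_s$ for large $\lambda$. Hence $u_t=1$ and

$$Z_t=\frac{\pi e^y}{\pi e^y+1-\pi-x},\qquad y=\log(S_t/S_s)\in[-\gamma,\gamma],\quad 0\le x\le CA_t .$$

With $\chi_t=\sqrt\lambda\,(W_t-W_s)$, the mean value theorem gives

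$$h(Z_t)\le m\Delta\,\big((1+C\gamma)|\chi_t|+C\sqrt\lambda\,A_t\big)^2 .$$

Each moment of $\chi_t$ and of $\lambda A_t$ is bounded uniformly in $t$ and $\lambda$. By (3.1),

$$D\le m\Delta\int_0^\infty\mathbb E[w_t\chi_t^2]\,dt+o(\Delta)=O(\Delta).$$

By Lemma 3.2 and Hölder's inequality, we may replace $w$ by $w^*$ in the integral. Finally, (3.3) and Girsanov's theorem give

$$\mathbb E[w_t^*\chi_t^2]=e^{-mt}\lambda\,\mathbb E\big[A_t+(p\pi\sigma A_t)^2\big]\le e^{-mt}(1+C/\lambda).$$

Thus $D\le(1+o(1))\Delta$, and we conclude by (3.2). $\square$

**Theorem 4.1.** *Assume $\pi_M<1$. Every high-intensity sequence satisfies*

$$\liminf\frac{P(\mathcal M)}{P_0(\lambda)}\ge1 .$$

*If the ratio tends to $1$, then $\Lambda_{s/\lambda}\to s$ in probability for every $s>0$.*

**Proof.** By the two propositions, (3.2) and (3.5), the lower limit is at least $1-e^{-K}$ for every $K$.

If the ratio tends to $1$, then

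$$\limsup\int_0^K\big(\bar G(s/\lambda)-e^{-s}\big)\,ds\le e^{-K}\qquad\text{for every }K .$$

The integrand is nonnegative, so each of these integrals tends to zero. Since $\bar G$ is monotone, $\bar G(s/\lambda)\to e^{-s}$ for every $s>0$. The centered variable $\xi=\Lambda_{s/\lambda}-s$ then satisfies $\mathbb E[e^{-\xi}-1+\xi]\to0$, and so $\xi\to0$ in probability. $\square$

## 5 The case of a fully invested Merton portfolio

In this section $\pi_M\ge1$, so that $\pi=1$. We set

$$(\alpha,\kappa)=\begin{cases}\big(1,\ b-(1-p)\sigma^2\big),&\pi_M>1,\\ \big(2,\ \tfrac12(1-p)\sigma^2\big),&\pi_M=1.\end{cases}$$

Since $h(1-x)=(b-(1-p)\sigma^2)x+\frac12(1-p)\sigma^2x^2$, the loss rate due to a cash proportion $x$ satisfies

$$\kappa x^\alpha\le h(1-x)\le\kappa x^\alpha(1+Cx).\tag{5.1}$$

The relevant scales are

$$L=\alpha\log\lambda,\qquad T=\frac L\lambda,\qquad \Delta=\frac{\kappa\,(mT)^\alpha}{m}=\kappa m^{\alpha-1}L^\alpha e^{-L}.$$

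We put $f_i(s)=F_i(sT)/L$, which is increasing in $s$. We write $\mu\{f(s)\le y\}$ for $\mu(\{i:f_i(s)\le y\})$. By (3.5),

$$\sum_i\mu_if_i(s)\le s.\tag{5.2}$$

### 5.1 Lower and upper bounds for the cost

The lower bound expresses that the agent must hold enough cash to cover any wait whose conditional probability is much larger than $e^{-L}$.

**Proposition 5.1.** *For every high-intensity sequence and every $\varepsilon\in(0,1)$,*

$$\frac{D(\mathcal M)}{\Delta}\ge(1-\varepsilon)^\alpha\int_0^2\alpha s^{\alpha-1}\,\mu\{f(s)\le1-\varepsilon\}\,ds-o(1).$$

**Proof.** The integral is at most $4$. As before, we may assume $D(\mathcal M)\le4\Delta$ and choose strategies with $D\le D(\mathcal M)+\Delta^2$. The estimates below hold for large $\lambda$, uniformly in $s\in(0,2]$.

*Step 1: the cash is rarely insufficient.* Consider the events

$$E_t=\big\{R_t>0,\ \ 1-Z_t\le(1-\varepsilon)msT,\ \ f_{I_t}(s)\le1-\varepsilon\big\},$$

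$$E_t'=\big\{N_{t+sT}=N_t,\ \ S_r\ge(1-\varepsilon/3)S_t\ \text{ for all } r\in[t,t+sT]\big\}.$$

Since $T\to0$, the Markov property and the independence of $W$ and $(I,N)$ give, on $E_t$,

$$\mathbb P[E_t'\mid\mathcal F_t]\ge\tfrac12G_{I_t}(sT)\ge\tfrac12e^{-(1-\varepsilon)L}.$$

On $E_t\cap E_t'$ and for $r\in[t,t+sT]$, we have $R_r\ge Y_r\ge(1-\varepsilon/2)R_t$, and hence $w_r\ge w_t/3$. As no trade occurs,

$$\int_t^{t+sT}c_r\,dr\le X_t\le(1-\varepsilon)msT\,R_t .$$

So the average of $u$ over $[t,t+sT]$ is at most $(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$. Since $\psi$ is convex, and decreasing on $[0,1]$, the average of $\psi(u)$ is at least $\psi(1-\varepsilon/2)$. Therefore

$$\frac1{sT}\,\mathbb E\int_t^{t+sT}w_r\psi(u_r)\,dr\ge\frac{\psi(1-\varepsilon/2)}6\,e^{-(1-\varepsilon)L}\,\mathbb E[w_t\mathbf 1_{E_t}].$$

By Fubini's theorem, the integral in $t$ of the left side is at most $D/m\le CL^\alpha e^{-L}$. We obtain

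$$\mathbb E\int_0^\infty w_t\mathbf 1_{E_t}\,dt\le\frac{C\,L^\alpha e^{-\varepsilon L}}{\psi(1-\varepsilon/2)}\to0 .$$

*Step 2: the cost of holding this cash.* By Step 1, (3.4) and the stationarity of $I$,

$$\mathbb E\int_0^\infty w_t\mathbf 1_{\{1-Z_t>(1-\varepsilon)msT\}}\,dt\ge\frac1m\,\mu\{f(s)\le1-\varepsilon\}-o(1).$$

On the other hand, (5.1) gives

$$h(Z_t)\ge(1-\varepsilon)^\alpha\,m\Delta\int_0^2\alpha s^{\alpha-1}\mathbf 1_{\{1-Z_t>(1-\varepsilon)msT\}}\,ds .$$

Multiplying by $w_t$ and integrating proves the result. $\square$

**Proposition 5.2.** *Consider a high-intensity sequence, and assume that $\bar G(\theta T)\le e^{-L}$ for some numbers $\theta\to1$. Then*

$$\frac{D(\mathcal M)}\Delta\le\mathbb E\big[(1-\tau_1/T)_+^\alpha\big]+o(1).$$

**Proof.** Use the rule with target $1-x_0$, where $x_0=e^{2\gamma}m\theta T$. For large $\lambda$, we have $x_0<1$ and $\theta T\le\lambda^{-1/2}$. On $B_t\cap\{A_t\le\theta T\}$, with $s=t-A_t$,

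$$(1-x_0)e^{-\gamma}R_s\le R_r\le e^\gamma R_s,\qquad r\in[s,t].$$

The amount consumed on $[s,t]$ is thus at most $m\theta Te^\gamma R_s<X_s$. So the cash is not exhausted, $u=1$ on $[s,t]$, and

$$1-Z_t\le\frac{x_0-mA_t(1-x_0)e^{-\gamma}}{(1-x_0)e^{-\gamma}}=mT\big(1-A_t/T+o(1)\big),$$

where the $o(1)$ is deterministic and independent of $t$.

The events $B_t^c$ contribute $o(\Delta)$ to the loss, by (3.6). The events $\{A_t>\theta T\}$ depend only on $N$ and have probability at most $e^{-L}$. By the conditional bound in (3.1), they contribute at most $Ce^{-L}=o(\Delta)$. With (5.1), we get

$$D\le m\Delta\ \mathbb E\int_0^\infty w_t\,(1-A_t/T)_+^\alpha\,dt+o(\Delta).$$

In particular $D\to0$, so (3.4) applies. For $t\ge T$, the variable $(1-A_t/T)_+$ has the law of $(1-\tau_1/T)_+$. This gives the result. $\square$

In the Poisson market, $f(s)=s$ and $\bar G(T)=e^{-L}$. The two propositions and (3.2) then give the normalization that we need:

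$$P_0(\lambda)\sim\Delta.\tag{5.3}$$

### 5.2 Optimal liquidity cycles

Let $\lambda\to\infty$, and let $d$ be integers with $\omega:=d/L\to\infty$. Put

$$\eta=\max(\omega^{-1/4},L^{-1/2}),\qquad d_0=\lceil\sqrt{dL}\,\rceil,\qquad q=\frac d{(1+\eta)T}.$$

Then $\eta\to0$ and $d_0/d\to0$. For large $\lambda$, the *cycle with $d$ regimes* is the model whose only transitions are $1\to2\to\cdots\to d\to1$, each at rate $q$, with intensities

$$\lambda_i=1+(\lambda-1)\frac d{d_0}\mathbf 1_{\{i\le d_0\}} .$$

Its invariant law is uniform and its mean intensity is $\lambda$. The first $d_0$ regimes form the trading session.

**Theorem 5.1.** *Assume $\pi_M\ge1$. Every high-intensity sequence satisfies*

$$\liminf\frac{P(\mathcal M)}{P_0(\lambda)}\ge\frac1{1+\alpha}.$$

*For the cycles with $d/\log\lambda\to\infty$, the ratio converges to $1/(1+\alpha)$.*

**Proof.** *Step 1: lower bound.* By (5.2) and Markov's inequality,

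$$\mu\{f(s)\le1-\varepsilon\}\ge\Big(1-\frac s{1-\varepsilon}\Big)_+ .\tag{5.4}$$

Proposition 5.1 gives $\liminf D(\mathcal M)/\Delta\ge(1-\varepsilon)^{2\alpha}/(1+\alpha)$. Let $\varepsilon\to0$, and use (3.2) and (5.3).

*Step 2: long waits in the cycle.* Take $\theta=(1+\eta)^2$, and let $\Sigma$ be the time of the $d$-th jump of $I$. Then

$$\bar G(\theta T)\le\mathbb P[\Sigma>\theta T]+\mathbb E[e^{-\Lambda_\Sigma}].$$

The variable $q\Sigma$ is a sum of $d$ independent standard exponential variables. For $\eta\le1$, Chernoff's bound gives

$$\mathbb P[\Sigma>\theta T]\le e^{-d(\eta-\log(1+\eta))}\le e^{-d\eta^2/4}\le e^{-L\sqrt\omega/4}=o(e^{-L}).$$

Each regime is visited exactly once before $\Sigma$. With $x=(\lambda-1)d/q=(1+\eta)(L-T)$, we have

$$\mathbb E[e^{-\Lambda_\Sigma}]=\prod_i\Big(1+\frac{\lambda_i}q\Big)^{-1}\le\Big(1+\frac x{d_0}\Big)^{-d_0}\le\exp\Big(-x+\frac{x^2}{2d_0}\Big).$$

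Now $x^2/(2d_0)\le2L/\sqrt\omega\le2\eta^2L$. The last exponent is therefore at most $-L-(1-2\eta)\eta L+2T$, and $\eta L\ge\sqrt L\to\infty$. Hence $\bar G(\theta T)=o(e^{-L})$, and Proposition 5.2 applies.

*Step 3: typical waits in the cycle.* With probability tending to one, $I_0>d_0$. Given $I_0=i>d_0$, the time needed to reach regime $1$, divided by $T$, has mean $(1+\eta)(d+1-i)/d$ and variance at most $4/d$. Until then the intensity equals $1$, so a trade occurs before that time with probability at most $2T$.

Thus $(1-\tau_1/T)_+\le I_0/d$, up to a term that tends to zero in probability. As $I_0$ is uniform,

$$\limsup\mathbb E\big[(1-\tau_1/T)_+^\alpha\big]\le\int_0^1y^\alpha\,dy=\frac1{1+\alpha}.$$

We conclude by Proposition 5.2, (3.2) and (5.3). $\square$

Theorems 4.1 and 5.1 together prove (1.1).

**Remark 5.1.** The rule used for the cycle never looks at the regime. By the proof of Proposition 5.2, the same rule is asymptotically optimal in the Poisson market. So the gain does not come from information about future trading times, and it would remain if $I$ were hidden.

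We call a high-intensity sequence *optimal* if $P(\mathcal M)/P_0(\lambda)\to1/(1+\alpha)$. The next result shows that all optimal sequences have the same limit. It consists of instantaneous sessions, spaced $T$ apart, each carrying $L$ expected trading opportunities.

**Theorem 5.2.** *Assume $\pi_M\ge1$, and let $\Upsilon$ be uniform on $[0,1]$. Along every optimal sequence,*

$$\big(\Lambda_{sT}/L\big)_{s\ge0}\longrightarrow\big(\lfloor s+\Upsilon\rfloor\big)_{s\ge0}$$

*in the sense of finite-dimensional distributions. Moreover,*

$$\mu\{f(s)\le y\}\to1-s,\qquad s\in(0,1],\ y\in(0,1).\tag{5.5}$$

**Proof.** *Step 1.* We claim that $\liminf\mu\{f(s)>y\}\ge s$ for such $s$ and $y$. Otherwise, there are $s_0$, $y$ and $\delta>0$ with $\mu\{f(s_0)\le y\}\ge1-s_0+2\delta$ along a subsequence. For $\varepsilon<1-y$ and $s\in[s_0-\delta,s_0]$, monotonicity gives

$$\mu\{f(s)\le1-\varepsilon\}\ge1-s+\delta .$$

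This improves (5.4) by at least $\delta$ on that interval. Applying Proposition 5.1 and letting $\varepsilon\to0$, we find that the limit of the cost ratio is at least

$$\frac1{1+\alpha}+\delta\big(s_0^\alpha-(s_0-\delta)^\alpha\big),$$

which contradicts optimality.

*Step 2.* Suppose that a sequence of nonnegative random variables $\xi$ satisfies $\mathbb E[\xi]\le s$ and $\liminf\mathbb P[\xi>y]\ge s$ for all $y<1$. Then it converges in law to the Bernoulli law of parameter $s$. Indeed, it is tight, and any limit $\xi_\infty$ satisfies $\mathbb P[\xi_\infty\ge1]\ge s\ge\mathbb E[\xi_\infty]$.

By (5.2) and Step 1, this applies to $f_{I_0}(s)$, which proves (5.5). It also applies to $\xi_s:=\Lambda_{sT}/L$ for $s\le1$. Indeed $\mathbb E[\xi_s]=s$, and since $e^{-\Lambda_{sT}}/G_{I_0}(sT)$ has mean one,

$$\mathbb P\big[\xi_s\le f_{I_0}(s)-\delta\big]\le e^{-\delta L},\qquad\delta>0 .$$

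*Step 3.* Let $0\le s_1<\dots<s_n\le1$. Any limit in law of $(\xi_{s_j})_j$ is a nondecreasing vector with Bernoulli marginals of parameters $s_j$. This determines its law, which is that of $(\lfloor s_j+\Upsilon\rfloor)_j$. By stationarity, $\xi_{s+1}-\xi_s$ has the law of $\xi_1$, so it tends to $1$ in probability. This extends the convergence to arbitrary times. $\square$

### 5.3 Reversibility and the number of regimes

A chain with few states cannot keep time accurately. For the variance of its lifetime, this is a theorem of Aldous and Shepp [1]. We need a statement about the far tail, valid for every initial regime.

**Lemma 5.1.** *In a liquidity model with $d$ regimes, for all $i$, all $t>0$ and all integers $\ell,r\ge1$ and $n\ge2$,*

$$F_i\Big(t+\ell\,\frac{n-1}{nr}\,t\Big)\le(\ell+1)F_i(t)+\ell\big(\log r+n\lceil d/r\rceil\big).$$

The proof is given in the Appendix.

**Theorem 5.3.** *Assume $\pi_M\ge1$, and consider a high-intensity sequence.*

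**(1)** *If all the chains are reversible, or if $d=o(\log\lambda)$, then $\liminf P(\mathcal M)/P_0(\lambda)\ge1$.*

**(2)** *If the sequence is optimal, then $d/\log\lambda\to\infty$.*

**Proof.** **(1)** *Step 1: a sufficient condition.* Fix $\varepsilon\in(0,1/4)$. For a number $\delta>0$ to be chosen, put $y_i=f_i(\delta)/\delta$ and

$$K_s=\{i:\ f_i(s)>1-\varepsilon,\ \ sy_i\le1-2\varepsilon\}.$$

It suffices to choose $\delta$, depending only on $\varepsilon$, so that

$$\mu(K_s)\to0\qquad\text{for every }s\in[\varepsilon,2].\tag{5.6}$$

Indeed, by dominated convergence, the integral in Proposition 5.1 is then at least

$$\int_\varepsilon^2\alpha s^{\alpha-1}\mu\{sy\le1-2\varepsilon\}\,ds-o(1)\ \ge\ (1-2\varepsilon)^\alpha\sum_i\mu_i\min(2,1/y_i)^\alpha-\varepsilon^\alpha-o(1).$$

For $\alpha\in\{1,2\}$ and $y>0$, we have $\min(2,1/y)^\alpha\ge1+\alpha(1-y)$. Also $\sum_i\mu_iy_i\le1$ by (5.2). The last sum in the display is thus at least $1$. The assertion follows from (3.2) and (5.3) on letting $\varepsilon\to0$.

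*Step 2: reversible chains.* Take $\delta=\varepsilon/2$. The matrix $\mathsf H=\operatorname{diag}(\lambda_i)-Q$ is self-adjoint in $L^2(\mu)$, the matrices $e^{-t\mathsf H}$ have nonnegative entries, and $G(t)=e^{-t\mathsf H}\mathbf 1$.

Suppose that $K=K_s$ is nonempty. Let $\nu$ be the spectral measure of $\mathsf H$ at the unit vector $\mathbf 1_K/\sqrt{\mu(K)}$. Then

$$\int e^{-sTx}\,\nu(dx)=\frac{\langle\mathbf 1_K,e^{-sT\mathsf H}\mathbf 1_K\rangle}{\mu(K)}\le\frac{\langle\mathbf 1_K,G(sT)\rangle}{\mu(K)}\le e^{-(1-\varepsilon)L}.$$

As $2\delta\le s$, Jensen's inequality gives

$$\|e^{-\delta T\mathsf H}\mathbf 1_K\|^2=\mu(K)\int e^{-2\delta Tx}\,\nu(dx)\le\mu(K)\,e^{-2(1-\varepsilon)L\delta/s}.$$

Using the second condition in the definition of $K$, and then the Cauchy–Schwarz inequality,

$$\mu(K)\,e^{-(1-2\varepsilon)L\delta/s}\le\langle\mathbf 1_K,G(\delta T)\rangle=\langle e^{-\delta T\mathsf H}\mathbf 1_K,\mathbf 1\rangle\le\sqrt{\mu(K)}\,e^{-(1-\varepsilon)L\delta/s}.$$

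Hence $\mu(K)\le e^{-2\varepsilon\delta L/s}$, which proves (5.6).

*Step 3: few regimes.* Choose $n\ge2$ and $\delta>0$ such that $\frac n{n-1}s+2\delta\le(1+\varepsilon)s$ for all $s\ge\varepsilon$. Apply Lemma 5.1 with $r=1$, $t=\delta T$ and $\ell=\lceil ns/((n-1)\delta)\rceil$. Since $d=o(L)$, we have, uniformly in $i$,

$$f_i(s)\le(\ell+1)\delta y_i+\frac{\ell nd}L\le(1+\varepsilon)sy_i+o(1).$$

As $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$, the set $K_s$ is eventually empty, and (5.6) holds.

**(2)** Suppose that $d\le ML$ along a subsequence, for some constant $M$. Apply Lemma 5.1 with $\ell=1$, $n=2$, $t=T/2$ and a fixed integer $r>8M$. With $s'=\frac12+\frac1{4r}$, we obtain, for large $\lambda$,

$$f_i(s')\le2f_i(\tfrac12)+\tfrac14\qquad\text{for all }i .$$

Hence $\mu\{f(\frac12)\le\frac14\}\le\mu\{f(s')\le\frac34\}$. By (5.5), this gives $\frac12\le1-s'$ in the limit, a contradiction. $\square$

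## 6 Conclusion

We compared all stationary regime models of liquidity with the same large mean intensity. If the frictionless investor holds cash, a constant intensity is asymptotically the best. If she is fully invested, a liquidity cycle divides the cost by two, or by three in the borderline case, and no model does better. This gain forces periodic sessions, and by Theorems 5.1 and 5.3 it is attainable exactly when the number of regimes grows faster than $\log\lambda$.

These results concern the leading order as $\lambda\to\infty$, for $0<p<1$ and a price independent of the regime. They do not rank models at a fixed intensity. When $\pi_M\ge1$ and $d\sim M\log\lambda$, the best limiting ratio exceeds $1/(1+\alpha)$, but we have not determined its value.

## Appendix: A tail inequality for Markov lifetimes

We prove Lemma 5.1. A positive random variable $\xi$ is *new worse than used* (NWU) if

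$$\mathbb P[\xi>s+x]\ge\mathbb P[\xi>s]\,\mathbb P[\xi>x],\qquad s,x\ge0.\tag{A.1}$$

The inequality then also holds for $s<0$. The first step below is a last-exit decomposition. The NWU property in it is a variant of the known one for geometric sums, see Brown [5].

*Step 1.* Consider a Markov chain on at most $d$ states, started from a state $i$, and killed at an almost surely finite time. We show by induction on $d$ that the law of its lifetime is a mixture of laws of sums of at most $d$ independent NWU variables.

Let $\xi$ be the time at which the chain leaves $i$ for the last time. Up to a null set, $\{\xi>x\}$ is the event that the chain is in $i$ at some time $\ge x$. The strong Markov property at the first such time shows that $\xi$ satisfies (A.1).

The path is built from independent, identically distributed pieces. Each consists of a holding time at $i$, followed by an independent, possibly empty, excursion that ends by a return to $i$ or by killing. The path stops with the first excursion that ends by killing. This final excursion is therefore independent of $\xi$.

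If the final excursion is nonempty, then given its first state it is the chain conditioned never to visit $i$. By Doob's transform, this is a killed Markov chain on at most $d-1$ states, and the induction hypothesis applies. For $d=1$ the final excursion is empty. This proves the claim.

*Step 2.* Let $\Sigma=\sum_j\xi_j$ be a sum of at most $d$ independent NWU variables. Applying (A.1) to one variable at a time, conditionally on the others, we get

$$\mathbb P\Big[\Sigma>s+\sum_jx_j\Big]\ge\mathbb P[\Sigma>s]\,\prod_j\mathbb P[\xi_j>x_j],\qquad s,x_j\ge0.\tag{A.2}$$

Split the indices into at most $r$ blocks of size at most $d_r=\lceil d/r\rceil$, and put $\delta=t/(nrd_r)$. If $\Sigma>t$, some block $\mathcal J$ satisfies $\sum_{j\in\mathcal J}\xi_j>t/r$, and then

$$\sum_{j\in\mathcal J}\big(\lceil\xi_j/\delta\rceil-1\big)\ge(n-1)d_r .$$

So there are integers $n_j\ge0$, $j\in\mathcal J$, with sum $(n-1)d_r$, such that $\xi_j>n_j\delta$ for all $j\in\mathcal J$.

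There are at most $r2^{nd_r}$ choices of the block and of these integers. By the union bound, one deterministic choice satisfies

$$\prod_{j\in\mathcal J}\mathbb P[\xi_j>n_j\delta]\ge\frac{\mathbb P[\Sigma>t]}{r\,2^{nd_r}},\qquad\sum_{j\in\mathcal J}n_j\delta=\frac{n-1}{nr}\,t .$$

Apply (A.2) $\ell$ times, with $x_j=n_j\delta$ on $\mathcal J$ and $x_j=0$ elsewhere. This yields

$$\mathbb P\Big[\Sigma>t+\ell\,\frac{n-1}{nr}\,t\Big]\ge\big(r\,2^{nd_r}\big)^{-\ell}\ \mathbb P[\Sigma>t]^{\ell+1}.\tag{A.3}$$

*Step 3.* Since $x\mapsto x^{\ell+1}$ is convex, (A.3) is preserved under mixtures. Given $I_0=i$, the time $\tau_1$ is the lifetime of the chain $I$ killed at rate $\lambda_j$ in state $j$. By Step 1, it satisfies (A.3). Taking logarithms and using $\log2<1$ proves Lemma 5.1. $\square$
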